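\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage{enumitem}
\setlist[enumerate,1]{noitemsep,label=(\arabic*)}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\id}{\mathrm{id}}
\newcommand{\lx}{\underline{x}}
\newcommand{\hx}{\bar{x}}
\newcommand{\ly}{\underline{y}}
\newcommand{\hy}{\bar{y}}

\begin{document}

\title{When Are Efficient Audit Mechanisms Tight?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives necessary and sufficient conditions for tightness in the auditing model of \citet{BS}.
\citet{KP} derive necessary conditions and conclude that tight mechanisms are efficient; they do not decide whether the converse holds.
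For every continuous, strictly increasing audit cost, we show that a mechanism is tight if and only if its type-by-type profit is undominated, and we give an exact test based on a monotone iteration.
If the cost is convex, as it is in Border and Sobel, then every efficient mechanism is tight.
For concave costs, and for four times continuously differentiable costs, the converse can fail, and we determine exactly when it does.
Finally, suppose that the cost is convex and that the lowest surplus or the principal's funds are positive.
Then each efficient mechanism is, up to the choice of refunds, the only efficient optimum for some discrete prior.
In this case, efficiency has no strict refinement that retains an optimum for every prior.
\end{abstract}

\section{Model}

\paragraph{Setup.}
We work with the continuum version of \citet{BS} formulated by \citet{KP}.
An agent privately knows a surplus $x\in X=[\lx,\hx]$, the agent's \emph{type}, with $0\le\lx<\hx<\infty$.
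The agent hands an advance payment $y\le x$ to a principal, who has own funds $\tau\ge0$.
An audit discloses $x$.
Auditing with probability $b$ costs the principal $c(b)$, where $c\colon[0,1]\to\mathbb R$ is continuous and strictly increasing; these two assumptions are maintained throughout.
Both parties are risk neutral, and the principal can commit.

\paragraph{Mechanisms.}
After an advance payment $y\in X$, the principal audits with probability $a(y)$.
An agent who is found to have withheld surplus forfeits all of it.
In every other case the principal keeps $y$ less a refund, which is $r_P(y)\in[0,y+\tau]$ after an audit and $r_\emptyset(y)\in[0,y+\tau]$ otherwise.
Payments below $\lx$ are always audited and can be disregarded.

\paragraph{Incentives and profit.}
The revenue, profit, and loss function of $m=(a,r_P,r_\emptyset)$ are
\begin{align*}
R_m(x)&=x-a(x)r_P(x)-(1-a(x))r_\emptyset(x),\\
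\Pi_m(x)&=R_m(x)-c(a(x)),\\
\lambda_m(x)&=\inf_{y\in[\lx,x]}\bigl\{a(y)x+(1-a(y))(y-r_\emptyset(y))\bigr\}.
\end{align*}
Every type is willing to advance the whole surplus exactly when $R_m\le\lambda_m$; inequalities between functions are pointwise.
We reserve the word \emph{mechanism} for triples with this property.
Two mechanisms are \emph{equivalent} if they have the same revenue and the same audit probabilities.

\section{Efficiency, tightness, and dominance}

We compare three criteria, none of which refers to a prior.
Efficiency is due to \citet{BS}, and tightness to \citet{KPdiv,KP}.
The third is the usual dominance criterion, used in screening by, for example, \citet{MV} and \citet{MP}.

\begin{definition}
A mechanism $m$ with audit probabilities $a$ is
\begin{enumerate}
\item \emph{efficient} if every mechanism $\tilde m$ with $R_{\tilde m}\ge R_m$ and audit probabilities $\tilde a\le a$ is equivalent to $m$;
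\item \emph{tight} if every mechanism $\tilde m$ that is \emph{tighter} than $m$, meaning $\Pi_{\tilde m}\ge\Pi_m$ and $\lambda_{\tilde m}\ge\lambda_m$, has $\Pi_{\tilde m}=\Pi_m$ and $\lambda_{\tilde m}=\lambda_m$;
\item \emph{undominated} if every mechanism $\tilde m$ with $\Pi_{\tilde m}\ge\Pi_m$ has $\Pi_{\tilde m}=\Pi_m$.
\end{enumerate}
\end{definition}

Write $\Lambda$ for the weakly increasing concave functions $\lambda$ on $X$ with $\lambda(\lx)=\lx$ and $\lambda\le\id$.
Such functions are $1$-Lipschitz.
For $\lambda\in\Lambda$, put $a_\lambda(\hx)=0$ and
\begin{equation}\label{eq:audit}
a_\lambda(y)=\sup_{x\in(y,\hx]}\max\left\{\frac{\lambda(x)-y}{x-y},\ \frac{\lambda(x)-\lambda(y)}{x+\tau}\right\}\qquad\text{for }y<\hx.
\end{equation}
Call $m$ \emph{canonical} if $\lambda_m\in\Lambda$, $R_m=\lambda_m$, and $a=a_{\lambda_m}$.

The closest earlier results are Theorems 1 and 2 of \citet{KP}, which recover the monotonicity and concavity properties found by \citet{BS} and \citet{CW}.
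They state that every tight mechanism is canonical, that a mechanism is canonical if and only if it is efficient, and that every $\lambda\in\Lambda$ is the revenue of such a mechanism.
They do not say which canonical mechanisms are tight.

\subsection{Characterization}

Let
\[
G(x,y,b,r)=bx+\min\{(1-b)y,\ r+b\tau\}.
\]
This is the largest loss that type $x$ can be made to suffer from advancing $y$, if $y$ is audited with probability $b$ and yields revenue $r$.
Given a mechanism $m$, start from $\lambda^0=\id$ and set
\begin{equation}\label{eq:iteration}
\begin{aligned}
a^n(y)&=\max\{b\in[0,1]\colon c(b)\le\lambda^n(y)-\Pi_m(y)\},\\
\lambda^{n+1}(x)&=\inf_{y\in[\lx,x]}G(x,y,a^n(y),\lambda^n(y)).
\end{aligned}
\end{equation}
Each step spends on audits whatever revenue is not needed to match $\Pi_m$.
We will see that $(\lambda^n)$ is well defined and decreases to a limit $\hat\lambda_m$.

\begin{theorem}\label{thm:exact}
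For every mechanism $m$, the following are equivalent:
\begin{enumerate}
\item $m$ is tight;
\item $m$ is undominated;
\item $m$ is canonical and $\hat\lambda_m=\lambda_m$.
\end{enumerate}
Moreover, for every $m$ we have $\hat\lambda_m\in\Lambda$, and every canonical mechanism with revenue $\hat\lambda_m$ is tight and tighter than $m$.
\end{theorem}

Hence the comparison of loss functions can be deleted from the definition of tightness without changing the set of tight mechanisms.
The last claim replaces the appeal to Zorn's Lemma in \citet[Lemma 1]{KP} by a construction.

The next theorem says when the test $\hat\lambda_m=\lambda_m$ is passed automatically.
For $\lambda\in\Lambda$, let
\[
\ly=\max\{y\colon\lambda(y)=y\}
\quad\text{and}\quad
\hy=\min\{y\colon\lambda(y)=\lambda(\hx)\}.
\]
Then $\ly\le\hy$, with equality exactly when $\lambda=\min\{\id,\ly\}$, the revenue of a \emph{debt contract}.

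\begin{theorem}\label{thm:costs}
Fix arbitrary $0\le\lx<\hx$ and $\tau\ge0$.
\begin{enumerate}
\item If $c$ is convex, then every efficient mechanism is tight.
\item If $c$ is concave, then every efficient mechanism is tight if and only if
\begin{equation}\label{eq:dini}
\int_0^1\frac{c(1)-c(b)}{(1-b)^2}\,db=\infty.
\end{equation}
\item If $c\in C^4[0,1]$, then every efficient mechanism is tight if and only if $c'(1)>0$ and the derivatives $c'$ and $c'''$ have no common zero in $(0,1)$.
\item An efficient mechanism is tight for all cost functions if and only if its revenue is that of a debt contract or is affine on $[\ly,\ly+\varepsilon]$ for some $\varepsilon>0$.
\end{enumerate}
\end{theorem}

For a simple failure, take $X=[0,1]$, $\tau=0$, $c(b)=2b-b^2$, and the efficient mechanism with revenue $\lambda(x)=x-x^2/32$.
Choosing $x=2y$ in \eqref{eq:audit} gives $a_\lambda(y)\ge1-y/8$ for $y\in(0,1/2]$.
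Now audit these types for sure and refund them nothing.
This preserves incentives, costs at most $y^2/64$, and raises revenue by $y^2/32$.

Part (3) shows that interior probabilities tolerate a flatter cost than the probability $1$ does.
Efficiency and tightness coincide for $c(b)=1+(2b-1)^3$, but not for $c(b)=1+(2b-1)^5$.
For costs outside the classes in (1)--(3) we have no closed-form condition that is both necessary and sufficient.
Lemmata \ref{lem:sufficient} and \ref{lem:failure} give conditions in each direction, and the test in Theorem \ref{thm:exact} still applies.

With convex costs, tightness removes no efficient mechanism.
One may ask whether some other criterion could do better.
A \emph{discrete prior} is a probability measure $F$ concentrated on a countable subset of $X$.
A mechanism is \emph{optimal for $F$} if it maximizes $\int\Pi_m\,dF$ over all mechanisms.

\begin{theorem}\label{thm:prior}
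Let $c$ be convex and $\lx+\tau>0$.
For every efficient mechanism $m$ there is a discrete prior $F$, whose closed support is the interval $[\ly,\hy]$ associated with $R_m$, such that $m$ is optimal for $F$ and every efficient mechanism that is optimal for $F$ is equivalent to $m$.
\end{theorem}

\citet{MV} and \citet{MP} rationalize undominated mechanisms by priors in multi-good monopoly and in regulation, respectively.
Theorem \ref{thm:prior} is a result of this kind, and it gives uniqueness even when $c$ is linear.

The assumption $\lx+\tau>0$ cannot be dropped.
If $X=[0,1]$ and $\tau=0$, then $\lambda(x)=sx$ with $s\in[0,1/2]$ has $a_\lambda(y)=s(1-y)$.
With linear costs, profit is affine in $s$, so whenever $s=1/4$ is optimal, so are $s=0$ and $s=1/2$.

Together, the three theorems give:

\begin{corollary}
If $c$ is convex, then the canonical, efficient, tight, and undominated mechanisms are the same.
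If also $\lx+\tau>0$, then any class of efficient mechanisms that contains an optimum for every discrete prior contains every efficient mechanism, up to equivalence.
\end{corollary}

\subsection{Proofs}

Adding $\tau$ to all types and advance payments, and holding refunds fixed, yields a model in which the principal has no funds.
Revenue, profit, loss, and the functions $\lambda^n$ all increase by $\tau$, so none of the notions above is affected.
We therefore assume $\tau=0$ from now on.
Then
\[
G(x,y,b,r)=\min\{y+b(x-y),\ r+bx\}.
\]
For $y\le x$ this is weakly increasing in $(b,r)$, and for $y<x$ it is strictly increasing in $b$.

Call a pair of functions $(\lambda,a)$ \emph{admissible} if $0\le\lambda\le\id$, $0\le a\le1$, and
\begin{equation}\label{eq:IC}
\lambda(x)\le G(x,y,a(y),\lambda(y))\qquad\text{whenever }y\le x.
\end{equation}
For $\lambda\in\Lambda$, the function $a_\lambda$ is the smallest $a$ for which $(\lambda,a)$ is admissible.
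Our first lemma is taken from \citet[Lemmata 3--5]{KP}.
We include their short argument for completeness.

\begin{lemma}\label{lem:reduction}
\leavevmode
\begin{enumerate}
\item Every mechanism $m$ satisfies $\lambda_m(x)\le G(x,y,a(y),R_m(y))$ for $y\le x$, and the pairs $(R_m,a)$ and $(\lambda_m,a)$ are admissible.
\item Every admissible pair consists of the revenue and the audit probabilities of some mechanism.
\item If $(\lambda,a)$ is admissible, there is $\lambda^*\in\Lambda$ with $\lambda^*\ge\lambda$ and $a_{\lambda^*}\le a$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
Choosing refunds amounts to choosing
\begin{align*}
g_\emptyset(y)&=(1-a(y))(y-r_\emptyset(y))\in[0,(1-a(y))y],\\
g_P(y)&=a(y)(y-r_P(y))\in[0,a(y)y].
\end{align*}
Revenue is $g_\emptyset+g_P$.
Thus $g_\emptyset(y)\le\min\{(1-a(y))y,R_m(y)\}$ and $0\le R_m\le\lambda_m\le\id$, which gives (1).
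For (2), take $g_\emptyset(y)=\min\{(1-a(y))y,\lambda(y)\}$ and $g_P=\lambda-g_\emptyset$.
These lie in the required intervals, and \eqref{eq:IC} becomes $R_m\le\lambda_m$.

For (3), let $\lambda^+(y)=\max\{\lx,\sup_{z\le y}\lambda(z)\}$ and $\lambda^*(x)=\inf_{y\in X}G(x,y,a(y),\lambda^+(y))$.
This is an infimum of weakly increasing affine functions, each at least $\lx$ on $X$, and the choice $y=x$ shows $\lambda^*\le\id$.
So $\lambda^*\in\Lambda$.
Each term of the infimum is at least $\lambda(x)$: for $y\le x$ by \eqref{eq:IC}, and for $y>x$ because $\lambda(x)\le\min\{x,\lambda^+(y)\}$.
Hence $\lambda\le\lambda^*$, and by monotonicity $\lambda^+\le\lambda^*$.
It follows that $(\lambda^*,a)$ is admissible, so $a_{\lambda^*}\le a$.
\end{proof}

All three theorems are proved by following binding constraints from one type to the next.
Fix $\lambda\in\Lambda$, let $a=a_\lambda$, and define the line $\ell_y(x)=G(x,y,a(y),\lambda(y))$.
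If $\ly<\hy$, let $\sigma\in(0,1]$ be the right derivative of $\lambda$ at $\ly$.

A \emph{link} is a pair $(y,x)$ with $\ly\le y<x\le\hy$ and $\lambda(x)=\ell_y(x)$.
It is an \emph{$\alpha$-link} if $(1-a(y))y\le\lambda(y)$, so that $\lambda(x)=y+a(y)(x-y)$.
It is a \emph{$\beta$-link} if $(1-a(y))y\ge\lambda(y)$, so that $\lambda(x)=\lambda(y)+a(y)x$.
A link may be of both kinds.
A \emph{chain} is a strictly monotone sequence in which any two consecutive terms, taken in increasing order, form a link.

Links correspond to the binding-constraint correspondence of \citet{KPdiv,KP}, where versions of several claims in the next lemma appear.
The idea of propagating an equality of loss functions upward along links is also theirs \citep[Lemma 6]{KP}.

\begin{lemma}\label{lem:links}
The function $a$ is weakly decreasing.
It equals $1$ on $[\lx,\ly)$, is positive on $[\lx,\hy)$, and equals $0$ on $[\hy,\hx]$.
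For every $y$, we have $\lambda\le\ell_y$ on all of $X$.
If $\ly<\hy$, then in addition:
\begin{enumerate}
\item $a(\ly)=\sigma$, and $a$ is continuous on $[\ly,\hx]$.
\item Every type in $(\ly,\hy)$ is the lower end of a link and the upper end of a link.
\item Infinite increasing chains converge to $\hy$, and infinite decreasing chains converge to $\ly$.
\item No $\alpha$-link has its lower end sufficiently close to $\hy$. If $\ly>0$ or $\sigma=1$, no $\beta$-link has its lower end above and sufficiently close to $\ly$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:links}]
Since $G(x,y,b,\lambda(y))$ is weakly increasing in $y$, a probability that satisfies \eqref{eq:IC} at one payment does so at all higher payments.
So $a$ is weakly decreasing.
The claims about its values follow from \eqref{eq:audit}.
The inequality $\lambda(x)\le\ell_y(x)$ holds for $x\ge y$ by admissibility, and for $x<y$ because $\lambda(x)\le\min\{x,\lambda(y)\}$.

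(1) Concavity and \eqref{eq:audit} give $a(\ly)=\sigma$.
For each $x>\ly$ we have $\lim_{y\downarrow\ly}a(y)\ge(\lambda(x)-\ly)/(x-\ly)$, so $a$ is right-continuous at $\ly$.
Now fix $z>\ly$ and let $\varepsilon=z-\lambda(z)>0$.
For $y\ge z$, the inequality $\lambda(x)>y$ implies $x-y>x-\lambda(x)\ge\varepsilon$, and $\lambda(x)>\lambda(y)$ implies $x>y\ge z$.
Thus, for $y\in[z,\hx]$,
\[
a(y)=\max_{x\in X}\max\left\{\frac{(\lambda(x)-y)^+}{\max\{x-y,\varepsilon\}},\ \frac{(\lambda(x)-\lambda(y))^+}{\max\{x,z\}}\right\},
\]
which is continuous in $y$.

(2) For $y\in(\ly,\hy)$, the last display shows that the positive supremum in \eqref{eq:audit} is attained.
A maximizer cannot exceed $\hy$, because $\lambda$ is constant from $\hy$ on.
So $y$ is the lower end of a link.

Next, let $x\in(\ly,\hy)$ and let $b$ be a supergradient of $\lambda$ at $x$.
Then $0<b\le(\lambda(x)-\ly)/(x-\ly)<1$.
The continuous function $y\mapsto G(x,y,b,\lambda(y))$ equals $\ly+b(x-\ly)\le\lambda(x)$ at $y=\ly$, and it exceeds $\lambda(x)$ at $y=x$.
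It therefore equals $\lambda(x)$ at some $y\in[\ly,x)$.
For this $y$, the line $G(\cdot,y,b,\lambda(y))$ supports $\lambda$ at $x$, so $a(y)\le b$.
Any smaller probability violates \eqref{eq:IC} at $x$.
Hence $a(y)=b$, and $(y,x)$ is a link.

(3) By continuity, a limit $z\in(\ly,\hy)$ would satisfy $\lambda(z)=\ell_z(z)$.
But $\ell_z(z)=\min\{z,\lambda(z)+a(z)z\}>\lambda(z)$.

(4) For $y>0$, the kind of a link with lower end $y$ is determined by the sign of
\[
\chi(y)=1-a(y)-\lambda(y)/y:
\]
it is an $\alpha$-link exactly if $\chi(y)\le0$, and a $\beta$-link exactly if $\chi(y)\ge0$.
As $y\uparrow\hy$, we have $\chi(y)\to1-\lambda(\hy)/\hy>0$.
As $y\downarrow\ly$, the limit is $-\sigma$ if $\ly>0$, and $1-2\sigma$ if $\ly=0$.
\end{proof}

We record two consequences.
First, every $\lambda\in\Lambda$ is the revenue of a canonical mechanism.
Indeed, Lemma \ref{lem:reduction} gives a mechanism $m$ with revenue $\lambda$ and audit probabilities $a_\lambda$, and $\lambda(x)\le\lambda_m(x)\le\ell_y(x)$ for $y\le x$.
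The outer terms agree if $x\in(\ly,\hy)$ and $(y,x)$ is a link, and also if $x\notin(\ly,\hy)$ and $y=x$.

Second, let $m$ be canonical with revenue $\lambda$, and let $\tilde m$ be any mechanism, with audit probabilities $\tilde a$.
Whenever we compare two such mechanisms, links refer to $m$, and we write
\[
\delta=R_{\tilde m}-\lambda\quad\text{and}\quad d=\tilde a-a.
\]
Subtracting a binding constraint of $m$ from the same constraint of $\tilde m$ gives
\begin{align}
\delta(x)&\le(x-y)\,d(y)&&\text{for every $\alpha$-link }(y,x),\label{eq:alpha}\\
\delta(x)&\le\delta(y)+x\,d(y)&&\text{for every $\beta$-link }(y,x).\label{eq:beta}
\end{align}
Further, $\Pi_{\tilde m}\ge\Pi_m$ holds if and only if
\begin{equation}\label{eq:profit}
c(\tilde a(y))-c(a(y))\le\delta(y)\qquad\text{for all }y.
\end{equation}

The next lemma shows that a canonical mechanism cannot be dominated by economizing on audits.
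A cut in audits lowers the revenue from a higher type, whose audits must then be cut as well.
At the top, there are no audits left to cut.

\begin{lemma}\label{lem:below}
Let $m$ be canonical.
If $\tilde m$ is a mechanism with $R_{\tilde m}\le R_m$ and $\Pi_{\tilde m}\ge\Pi_m$, then $\tilde m$ is equivalent to $m$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:below}]
By \eqref{eq:profit} and $\delta\le0$, we have $d\le0$, and $\delta(y)<0$ implies $d(y)<0$.
So it suffices to show $d=0$.
This holds on $[\hy,\hx]$, where $a=0$.
Note also that \eqref{eq:profit} gives $c(0)-c(a(y))\le\delta(y)\le0$.

Suppose $d(y_0)<0$ for some $y_0\in(\ly,\hy)$, and take a link $(y_0,y_1)$.
By \eqref{eq:alpha} or \eqref{eq:beta}, $\delta(y_1)<0$.
Hence $d(y_1)<0$ and $y_1<\hy$.
Repeating this step yields an infinite increasing chain along which $\delta$ and $d$ are negative from $y_1$ on.
By Lemma \ref{lem:links}, $y_n\to\hy$ and all late links are $\beta$-links.
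By \eqref{eq:beta}, the negative sequence $\delta(y_n)$ is eventually decreasing.
But $a(y_n)\to0$ forces $\delta(y_n)\to0$, a contradiction.

Thus $d=\delta=0$ on $(\ly,\hy)\cup[\hy,\hx]$.
For $x$ in this set and $y\le\ly$, admissibility of $(R_{\tilde m},\tilde a)$ gives $\lambda(x)\le y+\tilde a(y)(x-y)$.
If $y<\ly$, let $x\downarrow\ly$, or take $x=\ly$ if $\ly=\hy$; this gives $\tilde a(y)=1=a(y)$.
If $y=\ly<\hy$, letting $x\downarrow\ly$ gives $\tilde a(\ly)\ge\sigma=a(\ly)$.
Hence $d=0$ everywhere.
\end{proof}

The iteration \eqref{eq:iteration} is the standard descent to the greatest fixed point of a monotone map, in the spirit of \citet{Tarski}.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We show by induction that $\lambda^n$ is well defined and that $\lambda_{\tilde m}\le\lambda^n$ for every mechanism $\tilde m$ with $\Pi_{\tilde m}\ge\Pi_m$.
This is clear for $n=0$.
If it holds for $n$, then
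\[
c(\tilde a)\le R_{\tilde m}-\Pi_m\le\lambda^n-\Pi_m
\]
for every such $\tilde m$, including $m$ itself.
So $a^n$ is well defined and $\tilde a\le a^n$.
Lemma \ref{lem:reduction}(1) and monotonicity of $G$ now give $\lambda_{\tilde m}\le\lambda^{n+1}$.

Taking $y=x$ in \eqref{eq:iteration} shows $\lambda^1\le\lambda^0$.
By monotonicity, $(\lambda^n,a^n)$ decreases to a limit $(\hat\lambda_m,a^\infty)$, and
\begin{equation}\label{eq:greatest}
\Pi_{\tilde m}\ge\Pi_m\quad\Longrightarrow\quad R_{\tilde m}\le\lambda_{\tilde m}\le\hat\lambda_m.
\end{equation}
Since $G$ and $c$ are continuous, the limit is admissible and $\hat\lambda_m-c(a^\infty)\ge\Pi_m$.
By Lemma \ref{lem:reduction}(3), some $\lambda^*\in\Lambda$ has $\lambda^*\ge\hat\lambda_m$ and $a_{\lambda^*}\le a^\infty$.
A canonical mechanism $\hat m$ with revenue $\lambda^*$ then has $\Pi_{\hat m}\ge\Pi_m$.
So \eqref{eq:greatest} gives $\lambda^*=\hat\lambda_m$, and $\hat m$ is tighter than $m$.

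If $\Pi_{\tilde m}\ge\Pi_{\hat m}$, then \eqref{eq:greatest} and Lemma \ref{lem:below} show that $\tilde m$ is equivalent to $\hat m$.
Using \eqref{eq:greatest} again, $\lambda_{\tilde m}=\hat\lambda_m$.
Hence $\hat m$ is tight and undominated.
This proves the final claim.
It also shows that (3) implies (1) and (2), since under (3) we may take $\hat m=m$.

Conversely, each of (1) and (2) implies $\Pi_m=\Pi_{\hat m}$.
Since $R_m\le\lambda_m\le\hat\lambda_m$, Lemma \ref{lem:below}, applied to the canonical mechanism $\hat m$, shows that $m$ is equivalent to $\hat m$.
So $R_m=\lambda_m=\hat\lambda_m$, and (3) holds.
\end{proof}

We turn to Theorem \ref{thm:costs}.
A canonical mechanism can fail to be tight only because extra audits are paid for by extra revenue, which is in turn generated by extra audits of lower types.
Tracing this process down to $\ly$ produces a restriction on $c$ near $\sigma$.

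\begin{lemma}\label{lem:obstruction}
Let $m$ be canonical and not tight, with revenue $\lambda$.
Then $\ly<\hy$, and $\lambda$ is not affine on any interval $[\ly,\ly+\varepsilon]$ with $\varepsilon>0$.
Further, there are a constant $C>0$, a strictly decreasing sequence $e_n\to0$, and probabilities $a_n<b_n\le\sigma$ with $a_n\to\sigma$, such that for all $n$
\begin{equation}\label{eq:obstruction}
c(b_n)-c(a_n)\le C(e_n-e_{n+1})(b_{n+1}-a_{n+1}).
\end{equation}
If $\sigma<1$, they can be chosen so that also
\begin{equation}\label{eq:speed}
e_{n+1}\le C(\sigma-a_{n+1})\,e_n.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:obstruction}]
Let $\tilde m$ be canonical with revenue $\hat\lambda_m$.
By Theorem \ref{thm:exact}, \eqref{eq:profit} holds, and $\delta$ is continuous, nonnegative, and not identically zero.
It vanishes on $[\lx,\ly]$.
By \eqref{eq:profit}, $\delta(y)=0$ implies $d(y)\le0$.

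If $\delta(\hy)=0$, then $\tilde a(\hy)=0$, so by \eqref{eq:IC} the function $R_{\tilde m}$ is constant on $[\hy,\hx]$, and $\delta=0$ there.
Consequently $\ly<\hy$, and $\delta(y_0)>0$ for some $y_0\in(\ly,\hy)$.

If $(y,x)$ is a link and $\delta(y)=0$, then \eqref{eq:alpha} or \eqref{eq:beta} gives $\delta(x)=0$.
So, descending from $y_0$ along links, we meet only types with $\delta>0$ and never reach $\ly$.
By Lemma \ref{lem:links}, we obtain an infinite chain $y_n\downarrow\ly$ with
\[
\delta(y_n)>0,\qquad a(y_n)\to\sigma,\qquad\tilde a(y_n)\le\tilde a(\ly)\le\sigma.
\]
If $\lambda$ were affine just above $\ly$, then $(\ly,y_n)$ would be a link for large $n$, contradicting $\delta(y_n)>0$.

For any link $(y,x)$, we have $\ell_y(x)=\lambda(x)\le\ly+\sigma(x-\ly)$, and therefore
\begin{equation}\label{eq:intercept}
\ell_y(\ly)-\ly\le(\sigma-a(y))(x-\ly).
\end{equation}
For an $\alpha$-link, the left side is $(1-a(y))(y-\ly)\ge(1-\sigma)(y-\ly)$.
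For a $\beta$-link with $\ly=0$, it is $\lambda(y)\ge y\lambda(\hx)/\hx$.
There are now two cases.

First, suppose $\ly>0$ or $\sigma=1$.
After deleting finitely many terms, all links of the chain are $\alpha$-links.
Then \eqref{eq:alpha} reads $0<\delta(y_n)\le(y_n-y_{n+1})d(y_{n+1})$, so $d(y_n)>0$ for $n\ge1$.
For $n\ge1$, take $e_n=y_n-\ly$, $a_n=a(y_n)$, and $b_n=\tilde a(y_n)$.
Now \eqref{eq:obstruction} follows from \eqref{eq:profit}, and if $\sigma<1$, then \eqref{eq:speed} follows from \eqref{eq:intercept}.

Second, suppose $\ly=0$ and $\sigma<1$.
By \eqref{eq:intercept}, there is $C\ge4$ with $y_{n+1}\le C(\sigma-a(y_{n+1}))y_n$ for all $n$.
After deleting finitely many terms, $y_{n+1}\le y_n/2$.
For either kind of link, $\delta(y_n)\le\delta(y_{n+1})+y_n\,d(y_{n+1})^+$.
Summing, and using $\delta(y_n)\to0$, we get
\[
0<\delta(y_n)\le2y_n\sup_{j>n}d(y_j)^+.
\]
The supremum is positive, and it is attained because $d(y_j)^+\le\sigma-a(y_j)\to0$.
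Pick $n_0$ with $d(y_{n_0})>0$, and let $n_{i+1}$ maximize $d(y_j)$ over $j>n_i$.
Take $e_i=y_{n_i}$, $a_i=a(e_i)$, and $b_i=\tilde a(e_i)$.
Since $2e_i\le4(e_i-e_{i+1})$, the last display and \eqref{eq:profit} give \eqref{eq:obstruction}.
Since $y_{n_{i+1}-1}\le e_i$, we also have \eqref{eq:speed}.
\end{proof}

The next lemma gives two conditions under which such sequences cannot exist.
The first resembles the uniqueness criterion of \citet{Osgood} for differential equations.

\begin{lemma}\label{lem:sufficient}
A canonical mechanism with $\ly<\hy$ is tight if one of the following holds for some $\eta\in(0,\sigma)$.
\begin{enumerate}
\item $\int_0^\eta\omega(t)t^{-2}\,dt=\infty$, where $\omega(t)=\min\{c(b+t)-c(b)\colon\sigma-\eta\le b\le\sigma-t\}$.
\item $\sigma<1$, and there are $\kappa>0$ and $p\in[1,4)$ with $c(\tilde b)-c(b)\ge\kappa(\tilde b-b)(\sigma-b)^{p-1}$ whenever $\sigma-\eta\le b<\tilde b\le\sigma$.
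\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sufficient}]
Suppose the mechanism is not tight, and take the sequences from Lemma \ref{lem:obstruction}, indexed so that $a_n\ge\sigma-\eta$ for all $n\ge0$.
Let $d_n=b_n-a_n$ and $t_n=\sigma-a_n$.
Then $0<d_n\le t_n\to0$.

Assume (1).
The function $\omega$ is weakly increasing, and the intervals $[d_{n+1},d_n]$ with $d_{n+1}<d_n$ cover $(0,d_0]$.
By \eqref{eq:obstruction},
\[
\int_0^{d_0}\frac{\omega(t)}{t^2}\,dt\le\sum_n\frac{\omega(d_n)}{d_{n+1}}\le C\sum_n(e_n-e_{n+1})<\infty,
\]
a contradiction.

Assume (2).
Let $E_n=-\log e_n$, $T_n=-\log(Ct_n)$, and $D_n=-\log(Cd_n)$.
All three tend to $\infty$, and $T_n\le D_n$.
We consider only $n$ so large that all terms below are positive.
By \eqref{eq:obstruction}, $\kappa d_nt_n^{p-1}\le Ce_nd_{n+1}$.
This and \eqref{eq:speed} give, for some constant $C_1$,
\[
D_{n+1}\le D_n+(p-1)T_n-E_n+C_1
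\quad\text{and}\quad
E_n\ge E_{n-1}+T_n.
\]
With $r_n=D_n/E_{n-1}$ and $\theta_n=T_n/E_{n-1}\le r_n$, we obtain
\[
r_{n+1}\le\frac{r_n+(p-1)\theta_n}{1+\theta_n}-1+\frac{C_1}{E_n}
\le r_n+\frac{\theta_n(p-1-\theta_n)}{1+\theta_n}-1+\frac{C_1}{E_n}.
\]
For every $\theta\ge0$,
\[
\frac{\theta(p-1-\theta)}{1+\theta}=p+1-(1+\theta)-\frac{p}{1+\theta}\le(\sqrt p-1)^2<1.
\]
Hence $r_n\to-\infty$, contradicting $r_n>0$.
\end{proof}

The constructions in the next lemma match both the integral and the exponent $4$.
Given $\lambda\in\Lambda$ with $\ly<\hy$, let
\[
v(y)=\ly+\sigma(y-\ly)-\lambda(y)\ge0\qquad\text{for }y\ge\ly.
\]

\begin{lemma}\label{lem:failure}
\leavevmode
\begin{enumerate}
\item A canonical mechanism with $\ly<\hy$ is not tight if, for some $\varepsilon>0$, every $y\in(\ly,\ly+\varepsilon]$ satisfies $v(y)>0$ and $c(\sigma)-c(a(y))\le v(y)$.
\item If the integral in \eqref{eq:dini} is finite, some canonical mechanism is not tight.
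\item If $c(s)-c(s-t)=O(t^4)$ as $t\downarrow0$ for some $s\in(0,1)$, some canonical mechanism is not tight.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:failure}]
(1) Let $(\tilde\lambda,\tilde a)$ equal $(\lambda+v,\sigma)$ on $[\ly,\ly+\varepsilon]$ and $(\lambda,a)$ elsewhere.
Then $\lambda\le\tilde\lambda\le\id$.
We check \eqref{eq:IC} for $y\le x$.
If $y<\ly$, it holds because $\tilde a(y)=1$.
If $y>\ly+\varepsilon$, neither side has changed.
In the remaining case,
\[
G(x,y,\sigma,\tilde\lambda(y))\ge\sigma x+(1-\sigma)\ly\ge\tilde\lambda(x).
\]
By Lemma \ref{lem:reduction}(2), $(\tilde\lambda,\tilde a)$ belongs to a mechanism.
Its profit is weakly higher by assumption.
Its loss function is at least $\tilde\lambda$, and $\tilde\lambda\neq\lambda$.
So the original mechanism is not tight.

(2) Let $\Gamma(t)=c(1)-c(1-t)$, and let $w_n=2^{n+1}\Gamma(2^{2-n})$ for $n\ge3$.
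Then
\[
0<w_{n+1}\le2w_n\quad\text{and}\quad w_n\le16\int_{2^{2-n}}^{2^{3-n}}\frac{\Gamma(t)}{t^2}\,dt.
\]
So $y_n=\lx+\sum_{j\ge n}w_j$ is finite and decreases to $\lx$.
Fix $N\ge3$ with $y_N\le\hx$, and define
\[
\lambda(x)=x-\sup_{j\ge N}2^{-j}(x-y_j)^+.
\]
The supremum is convex, has slopes in $[0,2^{-N}]$, is positive for $x>\lx$, and is at most $2^{-n}(x-\lx)$ for $x\le y_n$.
Hence $\lambda\in\Lambda$, with $\ly=\lx$, $\hy=\hx$, and $\sigma=1$, and the supremum is $v(x)$.

Let $y\in(y_{n+1},y_n]$ with $n>N$.
For $j\ge n$ we have $y_{n-1}-y_j\le2^{j-n+1}w_{n-1}$, so $v(y_{n-1})\le2^{1-n}w_{n-1}$.
Taking $x=y_{n-1}$ in \eqref{eq:audit},
\[
1-a_\lambda(y)\le\frac{v(y_{n-1})}{y_{n-1}-y}\le2^{1-n}.
\]
On the other hand, $v(y)\ge2^{-n-2}(y_{n+1}-y_{n+2})=\Gamma(2^{1-n})$.
Thus $c(1)-c(a_\lambda(y))\le v(y)$, and (1) applies.

(3) Choose $M>0$ with $c(s)-c(s-t)\le Mt^4$ for small $t>0$.
Let
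\[
\lambda(x)=\lx+s(x-\lx)-K(x-\lx)^2,\qquad 0<K\le\min\left\{\frac{s}{2(\hx-\lx)},\frac1{16M}\right\}.
\]
Then $\lambda\in\Lambda$, $\ly=\lx$, and $\sigma=s$.
For small $e>0$, put $y=\lx+e$ and $x=\lx+\sqrt{e/K}\in(y,\hx]$.
Then $\lambda(x)-y=s\sqrt{e/K}-2e>0$, so
\[
a_\lambda(y)\ge\frac{\lambda(x)-y}{x-\lx}=s-2\sqrt{Ke}.
\]
Hence $c(s)-c(a_\lambda(y))\le16MK^2e^2\le Ke^2=v(y)$, and (1) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:costs}]
Since the efficient and the canonical mechanisms coincide, we argue with canonical mechanisms.\footnote{Our arguments also reprove this result of \citet{KP}. Efficient mechanisms are canonical by Lemma \ref{lem:reduction}. For linear $c$, canonical mechanisms are tight by the proof of (1), hence undominated by Theorem \ref{thm:exact}, hence efficient. Neither being canonical nor being efficient depends on $c$.}
Debt contracts are tight by Lemma \ref{lem:obstruction}, so only mechanisms with $\ly<\hy$ need attention.

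(1) Take $\eta=\sigma/2$.
Convexity gives $\omega(t)\ge t\,(c(\eta)-c(0))/\eta$, so Lemma \ref{lem:sufficient}(1) applies.

(2) Concavity gives $\omega(t)=c(\sigma)-c(\sigma-t)$.
If $\sigma<1$, this is at least $t\,(c(1)-c(\sigma))/(1-\sigma)$, and Lemma \ref{lem:sufficient}(1) applies.
If $\sigma=1$, the same lemma applies under \eqref{eq:dini}.
Necessity of \eqref{eq:dini} is Lemma \ref{lem:failure}(2).

(3) Note that $c''$ vanishes at every interior zero of $c'$, since $c'\ge0$.
Suppose the stated condition holds.
If $c'(\sigma)>0$, then Lemma \ref{lem:sufficient}(1) applies for small $\eta$.
Otherwise $\sigma<1$ and $c'''(\sigma)>0$, so $c'(b)\ge3\kappa(\sigma-b)^2$ near $\sigma$ for some $\kappa>0$.
For $b<\tilde b\le\sigma$ near $\sigma$, this yields
\[
c(\tilde b)-c(b)\ge\kappa\bigl((\sigma-b)^3-(\sigma-\tilde b)^3\bigr)\ge\kappa(\tilde b-b)(\sigma-b)^2,
\]
and Lemma \ref{lem:sufficient}(2) applies with $p=3$.
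Conversely, if $c'(1)=0$, the integrand in \eqref{eq:dini} is bounded, and Lemma \ref{lem:failure}(2) applies.
If $c'(s)=c'''(s)=0$ for some $s\in(0,1)$, then Lemma \ref{lem:failure}(3) applies by Taylor's theorem.

(4) Sufficiency is part of Lemma \ref{lem:obstruction}.
For necessity, suppose $\ly<\hy$ and $\lambda$ is affine on no interval $[\ly,\ly+\varepsilon]$.
By concavity, $v>0$ on $(\ly,\hx]$.
Define $\rho(t)=1$ for $t\in[\sigma,1]$ and
\[
\rho(t)=\min\{v(y)\colon y\in[\ly,\hy],\ a(y)\le t\}\qquad\text{for }t\in[0,\sigma).
\]
By Lemma \ref{lem:links}, the minimum is over a nonempty compact set that excludes $\ly$.
So $\rho$ is positive and bounded, and it is monotone on $[0,\sigma)$.
The cost $c(b)=\int_0^b\rho(t)\,dt$ is continuous and strictly increasing.
For $y\in(\ly,\hy]$ we have $\rho\le v(y)$ on $[a(y),\sigma)$, so $c(\sigma)-c(a(y))\le v(y)$.
By Lemma \ref{lem:failure}(1), the mechanism is not tight for this cost.
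\end{proof}

It remains to prove Theorem \ref{thm:prior}.
Under our normalization, its assumption reads $\lx>0$.
We first attach a prior to each link, by solving for Lagrange multipliers along a chain through that link.

\begin{lemma}\label{lem:prior}
Let $c$ be convex, let $\lx>0$, and let $m$ be canonical.
For each $\alpha$-link (respectively, $\beta$-link) $(y,x)$ there is a discrete prior on $[\ly,\hy]$, with an atom at $y$, such that $m$ is optimal and every optimal mechanism $\tilde m$ satisfies \eqref{eq:alpha} (respectively, \eqref{eq:beta}) with equality at $(y,x)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:prior}]
Using Lemma \ref{lem:links}, extend $(y_0,y_1)=(y,x)$ in both directions to an increasing chain $(y_n)$, indexed by an interval of integers.
The chain reaches or converges to $\ly$ at the bottom, and it reaches or converges to $\hy$ at the top.
Label each link $(y_n,y_{n+1})$ with one of its kinds, using the given kind for $n=0$.

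At the lower end of a link, $0<a(y_n)<1$: we have $y_n<\hy$, and $a(y_n)=1$ would give $\lambda(y_{n+1})=y_{n+1}$.
So the left derivative $k_n$ of $c$ at $a(y_n)$ is positive and finite.
It is weakly decreasing in $n$.
Set
\[
(p_n,q_n)=
\begin{cases}
\bigl((y_{n+1}-y_n)/k_n,\ (y_{n+1}-y_n)/k_n\bigr)&\text{for the label }\alpha,\\
\bigl(y_{n+1}/k_n,\ 1+y_{n+1}/k_n\bigr)&\text{for the label }\beta.
\end{cases}
\]
Define positive numbers $\mu_n$ by $\mu_0=1$ and $\mu_n=q_n\mu_{n+1}$.
If the chain is infinite at the bottom, its links there are labeled $\alpha$ by Lemma \ref{lem:links}(4), and $q_n\le(y_{n+1}-y_n)/k_0\to0$ as $n\to-\infty$.
If it is infinite at the top, its links there are labeled $\beta$, and $q_n\ge1+y_1/k_0$ for large $n$.
So $\mu_n$ decays at least geometrically in each infinite direction.

Give the lower end of link $n$ the weight $f_n=p_n\mu_{n+1}\le\mu_n$.
If the chain ends at $y_N=\hy$, give this type the weight $f_N=\mu_N$.
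The weights are positive and summable, and we normalize them to obtain the prior.

Let $\tilde m$ be any mechanism, and let $\Delta=\Pi_{\tilde m}-\Pi_m$.
Both $\delta$ and $\Delta$ are bounded.
By convexity, $k_nd(y_n)\le\delta(y_n)-\Delta(y_n)$.
Inserting this into \eqref{eq:alpha} or \eqref{eq:beta}, and multiplying by $\mu_{n+1}$, gives for every link
\begin{equation}\label{eq:telescope}
f_n\Delta(y_n)\le\mu_n\delta(y_n)-\mu_{n+1}\delta(y_{n+1}).
\end{equation}
Sum over all links.
The boundary term vanishes in an infinite direction.
If the chain starts at $\ly$, the lower boundary term is nonpositive, since $\delta(\ly)\le0$.
If it ends at $y_N=\hy$, then $a(\hy)=0$ gives $f_N\Delta(y_N)\le\mu_N\delta(y_N)$, and adding this inequality cancels the upper boundary term.
Thus $\sum_nf_n\Delta(y_n)\le0$, and $m$ is optimal.

If $\tilde m$ is optimal too, then \eqref{eq:telescope} is an equality for $n=0$.
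So is the inequality \eqref{eq:alpha} or \eqref{eq:beta} from which it was derived.
\end{proof}

Mixing these priors makes a dense set of constraints bind at every optimum.
The $\alpha$-links then determine revenue near $\ly$ up to one constant, and a link of both kinds determines that constant.

\begin{proof}[Proof of Theorem \ref{thm:prior}]
Let $\lambda=R_m$.
If $\ly=\hy$, let $F$ be the point mass at $\hy$.
A mechanism is then optimal exactly if it collects $\hy$ from this type without auditing it, as $m$ does.
An efficient mechanism with this property has revenue $\id$ up to $\hy$ and, by \eqref{eq:IC}, constant revenue afterwards.
So it is equivalent to $m$.

Now let $\ly<\hy$.
Extending $\lambda$ by the identity on $[0,\lx]$ preserves concavity, so $\lambda(y)/y$ is weakly decreasing.
Hence the function $\chi$ from the proof of Lemma \ref{lem:links} is weakly increasing on $[\ly,\hy]$; this is the single-crossing argument of \citet[Lemma 2]{KP}.
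It is continuous, negative at $\ly$, and positive at $\hy$.
Choose $y^*\in(\ly,\hy)$ with $\chi(y^*)=0$, and choose a link $(y^*,x^*)$.
This link is of both kinds.

We claim that every link $(y,x)$ with $x<x^*$ is an $\alpha$-link.
It suffices to show $y\le y^*$.
If $y>y^*$, then the affine function $\ell_y-\ell_{y^*}$ is positive at $0$, since $(1-a(y))y>(1-a(y^*))y^*$ and $\lambda(y)>\lambda(y^*)$.
It is nonnegative at $x^*$, since $\ell_y\ge\lambda$.
It is therefore positive at $x\in(0,x^*)$, contradicting $\ell_y(x)=\lambda(x)\le\ell_{y^*}(x)$.

Select a countable dense subset of the $\alpha$-links and a countable dense subset of the $\beta$-links, viewed as subsets of $\mathbb R^2$, with $(y^*,x^*)$ in both.
Let $F$ be a mixture, with positive weights, of the corresponding priors from Lemma \ref{lem:prior}.
By Lemma \ref{lem:links}(2), the lower ends of the selected links are dense in $[\ly,\hy]$, so this interval is the closed support of $F$.
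The mechanism $m$ is optimal for each component of $F$.
Hence it is optimal for $F$, and every other optimum for $F$ is optimal for each component.

Let $\tilde m$ be efficient and optimal for $F$, and let $\tilde\lambda=R_{\tilde m}\in\Lambda$.
For a selected $\alpha$-link $(y,x)$, equality in \eqref{eq:alpha} and admissibility of $(\tilde\lambda,\tilde a)$ imply that $x$ maximizes $(\tilde\lambda(z)-y)/(z-y)$ over $z\in(y,\hx]$.
Likewise, for a selected $\beta$-link, $x$ maximizes $(\tilde\lambda(z)-\tilde\lambda(y))/z$.
Since $\tilde\lambda$ is continuous, these two properties extend by density to all links of the respective kind.
They also hold with $\lambda$ in place of $\tilde\lambda$.

Let $u=\id-\lambda$, which is positive and weakly increasing on $(\ly,\hx]$.
Almost every $x\in(\ly,\hy)$ is a point of differentiability of both $\lambda$ and $\tilde\lambda$.
For such $x$ and any link $(y,x)$, the first-order conditions of the above maximizations give
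\begin{align}
(x-y)\delta'(x)&=\delta(x)\quad\text{and}\quad(x-y)u'(x)=u(x)&&\text{for an $\alpha$-link},\label{eq:odea}\\
x\,\delta'(x)&=\delta(x)-\delta(y)&&\text{for a $\beta$-link}.\label{eq:odeb}
\end{align}

Every $x\in(\ly,x^*)$ is the upper end of an $\alpha$-link.
By \eqref{eq:odea}, the locally Lipschitz function $\delta/u$ has derivative zero almost everywhere on this interval.
Thus $\delta=tu$ on $[\ly,x^*]$ for some constant $t$.
At $(y^*,x^*)$, both \eqref{eq:alpha} and \eqref{eq:beta} are equalities.
Eliminating $d(y^*)$ gives
\[
0=(x^*-y^*)\delta(y^*)+y^*\delta(x^*)=t\bigl((x^*-y^*)u(y^*)+y^*u(x^*)\bigr),
\]
so $t=0$.

For an $\alpha$-link $(y,x)$ with $x>x^*$, we have $y\le\lambda(x)$ and hence $x-y\ge u(x^*)>0$.
So \eqref{eq:odea} and \eqref{eq:odeb} imply
\[
|\delta'(x)|\le\max\left\{\frac1{u(x^*)},\frac2{x^*}\right\}\max_{z\in[\ly,x]}|\delta(z)|\qquad\text{for almost every }x\in(x^*,\hy).
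\]
Since $\delta$ is Lipschitz and vanishes on $[\ly,x^*]$, Gr\"onwall's inequality yields $\delta=0$ on $[\ly,\hy]$.

In particular $\tilde\lambda(\ly)=\ly$, so $\tilde\lambda=\id=\lambda$ on $[\lx,\ly]$.
Further, equality in \eqref{eq:alpha} or \eqref{eq:beta} now gives $\tilde a(y)=a(y)$ at the lower end of every selected link.
These points accumulate at $\hy$, where $a$ tends to $0$, and $\tilde a$ is weakly decreasing.
Hence $\tilde a(\hy)=0$, and by \eqref{eq:IC} the function $\tilde\lambda$ is constant on $[\hy,\hx]$.
We conclude that $\tilde\lambda=\lambda$ on $X$.
As both mechanisms are canonical, they are equivalent.
\end{proof}

\end{document}
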